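# How Long Must the Inner Loop Be? Duality Gap Minimization in Realizable Quasiconvex–Quasiconcave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Training by duality gap minimization spends $k$ inner steps on each sample to approximate a best response. For convex–concave games one step per sample is enough. We ask what happens under the weaker hypotheses of Sion's minimax theorem. We consider stochastic games on bounded Euclidean domains whose sample games are Lipschitz, quasiconvex–quasiconcave and share an equilibrium. An oracle returns values and quasi-subgradients of sample games.

We prove that the optimal dimension-free number of queries for reaching population duality gap $\varepsilon$ is $\tilde\Theta(\varepsilon^{-3})$. When the equilibrium values of the sample games are known, the length of the inner loop also has a threshold at $k=\tilde\Theta(1/\varepsilon)$. Above it polynomially many samples suffice, and below it they do not. Any method with a bounded number of queries per sample needs $\exp(\Omega(\varepsilon^{-2/3}))$ samples in the worst case. The lower bounds hold even if every sample game is convex for the minimizing player.

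## 1 Introduction

Many learning problems, including generative adversarial networks (GANs), are stochastic games
$$\min_{u\in U}\max_{v\in V}\ \big[M(u,v):=\mathbb E_z M(u,v;z)\big].\tag{1}$$
They are usually trained by letting both players take one or two gradient steps on each sample. For Lipschitz convex–concave games on bounded domains, this reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ gradients (Nemirovski et al., 2009).

Grnarova et al. (2021) proposed instead to minimize the duality gap of each sample game, approximating best responses by $k$ inner steps. Their rate analysis assumes exact best responses, a smooth convex gap and *realizability*, which means that the sample games share an equilibrium. They leave open how far convexity can be relaxed. Their proposal also raises two further questions: (i) is an inner loop ever necessary, and (ii) how long must it be?

We answer these questions for realizable games with Lipschitz quasiconvex–quasiconcave samples. Averaging does not preserve quasiconvexity, so the population game (1) need not be quasiconvex–quasiconcave. The natural nested approach uses $\varepsilon^{-2}$ samples and $\varepsilon^{-2}$ inner steps for each, or $\varepsilon^{-4}$ queries. It turns out that an inner loop is necessary, but that it need not compute a best response.

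Our contributions, all for this class of games, are the following.

- We give an algorithm that reaches population gap $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ samples and $\tilde O(\varepsilon^{-3})$ expected queries, in every dimension.
- We prove that $\tilde\Omega(\varepsilon^{-3})$ queries are necessary in dimension $\mathrm{poly}(1/\varepsilon)$.
- We prove that polynomial sample complexity requires $k=\tilde\Omega(1/\varepsilon)$. For bounded $k$, as in single-pass descent-ascent and extragradient, the lower bound is $\exp(\Omega(\varepsilon^{-2/3}))$.
- When the sample values are known, we show that $k=\tilde O(1/\varepsilon)$ suffices, with $\tilde O(\varepsilon^{-4})$ samples.

The results concern queries and samples. We make no claim about running time.

## 2 The Duality Gap with a Short Inner Loop

Let $U,V$ be nonempty compact convex subsets of Euclidean unit balls. The *duality gap* of $(u,v)\in U\times V$ is
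$$\mathrm{DG}(u,v)=\max_{v'\in V}M(u,v')-\min_{u'\in U}M(u',v).$$

**Assumption 1 (Sample games).** Each $M(\cdot,\cdot;z)$ is defined on the product of the balls of radius 3. It is 1-Lipschitz in each variable, quasiconvex in $u$ and quasiconcave in $v$.

**Assumption 2 (Realizability).** There is $(u^*,v^*)\in U\times V$ such that, for all $z$ and all $(u,v)\in U\times V$,
$$M(u^*,v;z)\le c_z\le M(u,v^*;z),\qquad c_z:=M(u^*,v^*;z).$$

We call $c_z$ the *sample value* and assume that $\bar c=\mathbb E c_z$ is finite. For radius $D$ and Lipschitz constant $G$, replace $\varepsilon$ by $\varepsilon/(GD)$ throughout.

**Oracle.** An algorithm draws independent samples and may query any of them, repeatedly and adaptively, at points of $U\times V$. It learns about a sample only through queries. A query returns $M(u,v;z)$ and *quasi-subgradients* $p,q$, which satisfy
$$M(u',v;z)<M(u,v;z)\ \Rightarrow\ \langle p,u'-u\rangle<0,$$
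$$M(u,v';z)>M(u,v;z)\ \Rightarrow\ \langle q,v'-v\rangle>0$$
for all $u',v'$ in the balls of radius 3. Such vectors always exist. Nonzero partial gradients qualify, as do ordinary subgradients and supergradients in the convex–concave case. The answer is a fixed measurable function of $(u,v,z)$. We write $\hat p,\hat q$ for the normalized vectors, replacing a zero vector by an arbitrary unit vector.

### 2.1 Properties of the sample games

The following standard fact turns a difference in value into a margin (Nesterov, 1984; Hazan et al., 2015).

**Lemma 1.** Let $(u,v)\in U\times V$ and $0<t\le2$. If $a\in U$ and $M(a,v;z)\le M(u,v;z)-t$, then $\langle\hat p,u-a\rangle\ge t$. If $b\in V$ and $M(u,b;z)\ge M(u,v;z)+t$, then $\langle\hat q,b-v\rangle\ge t$.

*Proof.* For $0\le t'<t$, the point $a+t'\hat p$ has smaller value than $u$. Hence $p\ne0$ and $\langle\hat p,a+t'\hat p-u\rangle<0$. Let $t'\uparrow t$. The second claim is symmetric. ∎

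**The assumptions in the context of GANs.** Under the perfect-generator assumption of Grnarova et al., every sample value equals $-\log4$ and is therefore known. A simple model satisfying both of our assumptions, after rescaling, has bounded paired data $z_1=u^*z_2$ and loss $\sigma(\langle v,z_1-uz_2\rangle)$. Here $0\in V$, and $\sigma$ is any increasing Lipschitz link, possibly saturating. General neural GANs do not satisfy Assumption 1.

### 2.2 Theoretical guarantees

An algorithm is *$\varepsilon$-accurate* if its output $(\hat u,\hat v)\in U\times V$ has $\mathbb E\,\mathrm{DG}(\hat u,\hat v)\le\varepsilon$ for every game satisfying Assumptions 1 and 2 and every valid oracle. Let $\varepsilon\in(0,1/2)$. The notation $\tilde O$ hides only powers of $\log(1/\varepsilon)$.

**Theorem 2 (Upper bound).** There is an $\varepsilon$-accurate algorithm that uses $\tilde O(\varepsilon^{-2})$ samples and $\tilde O(\varepsilon^{-3})$ queries in expectation. It does not need to know the sample values.

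This algorithm makes $\tilde O(1/\varepsilon)$ queries per sample on average. With known values and more samples, the same bound can be enforced on every sample.

**Theorem 3 (Capped inner loop).** Suppose that $c_z$ is given with each sample. There is an $\varepsilon$-accurate algorithm that uses $O(\varepsilon^{-4}\log^4(1/\varepsilon))$ samples and queries each at most $k=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ times.

**Theorem 4 (Lower bounds).** There are absolute constants $c,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and every randomized $\varepsilon$-accurate algorithm.

**(a)** On some game it makes at least $c\,\varepsilon^{-3}/\sqrt{\log(1/\varepsilon)}$ queries in expectation.

**(b)** If it uses at most $T\ge1$ samples and queries each at most $k\ge1$ times, then
$$kT\ \ge\ c\exp\!\Big(c\min\big\{\varepsilon^{-2/3},\,(k\varepsilon)^{-2}\big\}\Big).$$

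Both bounds already hold for games on unit balls of dimension $\mathrm{poly}(1/\varepsilon)$ in which every sample game is convex in $u$ and has value $0$.

Theorems 2 and 4(a) give the complexity $\tilde\Theta(\varepsilon^{-3})$. By Theorem 4(b), a polynomial number of samples requires $k=\Omega(\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)})$. For known values, Theorem 3 matches this up to logarithms. Part (b) allows arbitrary step sizes, minibatches, memory and averaging.

### 2.3 Algorithm

The gap is the sum of $\max_vM(\hat u,v)-\bar c$ and $\bar c-\min_uM(u,\hat v)$. We describe how to make the first term small. The second is handled by exchanging the players and using fresh samples.

The inner loop searches only a thin ellipsoid of responses. When the search fails, it returns a vector $w$ that witnesses every response it has missed.

**Lemma 5 (Inner learner).** Let $X\succeq0$ with $\operatorname{tr}X\le1$, and let $\alpha\ge1$, $s>0$, $r\in(0,1]$. Put $H=\sqrt\alpha/r+s^2/r^2$. There is a deterministic learner that repeatedly plays a point $v_i\in V$ and receives a unit vector $n_i$. After at most $O(H\log(2H))$ plays it stops and returns $w$ such that

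1. $\alpha\,w^\top Xw+s^2\|w\|^2\le1$;
2. $\langle w,b\rangle\ge1$ for every $b\in V$ that satisfies $\langle n_i,b-v_i\rangle\ge2r$ for all $i$.

The term involving $\alpha$ is of order $1/r$, whereas searching a whole unit ball costs $1/r^2$. This is the source of the saving.

Fix an integer $J\ge2$ and set
$$\gamma=2^{1-J},\qquad T=\gamma^{-2},\qquad \rho_j=2^j\gamma\quad(0\le j<J).$$
Let $\pi_j=2^{-j-1}$ for $j<J-1$ and $\pi_{J-1}=\gamma$. These probabilities sum to one and satisfy
$$\gamma/(2\rho_j)\le\pi_j\le\gamma/\rho_j.\tag{2}$$
We write $\Pi_S$ for Euclidean projection onto $S$. In the following procedure, $\rho,r\in[\gamma,1]$.

> **Test$(u,z,c,\rho,r,X)$**
>
> Set $S=U$ and $y=u$. Start the learner with $\alpha=\rho/\gamma$, $s=\rho$ and the given $r,X$. While it has not stopped, query sample $z$ at $(y,v)$, where $v$ is its current play.
>
> - If $M(y,v;z)<c+r$, give $\hat q$ to the learner.
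> - Otherwise replace $S$ by $S\cap\{a:\langle\hat p,y-a\rangle\ge r\}$. If $\operatorname{dist}(u,S)\le\rho$, set $y=\Pi_S(u)$. If not, return $(e,0)$, where $e$ is a unit vector with $\langle e,a-u\rangle\ge\rho$ for all $a\in S$. This includes the case $S=\emptyset$.
>
> If the learner stops with output $w$, return $(0,w)$.

**Lemma 6.** The output $(e,w)$ of Test has the following properties.

1. If $c\ge c_z$, then $\langle e,u^*-u\rangle\ge\rho\|e\|^2$.
2. $w^\top Xw\le\gamma/\rho$ and $\|w\|\le1/\rho$.
3. If $b\in V$ has $M(y,b;z)\ge c+3r$ for all $y\in U$ with $\|y-u\|\le\rho$, then $\|e\|^2+\langle w,b\rangle^2\ge1$.
4. The number of queries is $O\big(J(\sqrt{\rho/\gamma}/r+\rho^2/r^2)\big)$.

The outer loop moves $u$ along $e$ and stretches the ellipsoid along $w$.

> **Algorithm 1 (known sample values)**
>
> Take $u_1\in U$ and $A_1=0$. For $t=1,\dots,T$:
>
> 1. Set $X_t=(\exp A_t-I)\big/\big(T+\operatorname{tr}(\exp A_t-I)\big)$.
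> 2. Draw a fresh sample $z$ and an independent $j\sim\pi$. Put $\rho=\rho_j$.
> 3. Let $(e,w)=\mathrm{Test}(u_t,z,c_z,\rho,r,X_t)$.
> 4. Set $u_{t+1}=\Pi_U(u_t+\rho e)$ and $A_{t+1}=A_t+\tfrac12\rho^2ww^\top$.

For Theorem 2 we take $r=\gamma$ and average the iterates. For Theorem 3 we take $r=\rho$. Appendix C analyzes both choices, and Appendix D removes the need to know $c_z$ in Theorem 2.

### 2.4 Behavior of short inner loops

We summarize the hard game here and give the details in Appendix E.

Each sample carries one of about $\varepsilon^{-2}$ pieces of information about $u^*$. To obtain it, an algorithm must find a response $v$ that avoids a random set of coordinates private to that sample. One hidden sparse response works for at least half of the samples, which keeps the population gap large. However, that response is very unlikely to be found. The responses that can be found are spread over many coordinates, so the private set must be discovered one element at a time. This takes about $1/\varepsilon$ queries, and the work does not carry over to the next sample.

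## 3 Related work

The closest work is Grnarova et al. (2021), which supplies the realizable setting and the $k$-step inner loop. Convergence under interpolation has also been studied for strongly monotone and bilinear games (Vaswani et al., 2019; Li et al., 2021). Hazan et al. (2015) analyze normalized descent for stochastic quasiconvex minimization. Zhang et al. (2022) extend the theorem of Sion (1958) to geodesic spaces, with algorithms for the convex–concave case.

Other tractable nonconvex–nonconcave classes rely on gradient dominance or Minty-type conditions on the population game (Yang et al., 2020; Daskalakis et al., 2020; Diakonikolas et al., 2021). We assume neither. General nonconvex–nonconcave problems require exponentially many queries (Bernasconi et al., 2026).

The proofs use several known ideas.

- Lemma 5 combines the center-of-gravity method with the shifted Gaussian used in PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002).
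- Test uses a switching rule in the spirit of Polyak (1967) and the nearest-point iteration of Haugazeau (1968).
- The update of $X_t$ is a variant of matrix multiplicative weights (Tsuda et al., 2005). Sharing a trace-bounded covariance across tasks comes from multi-task learning (Argyriou et al., 2008).
- The dimension-free matrix estimate uses a device from Hsu et al. (2012), and Appendix D uses randomized telescoping (Rhee and Glynn, 2015).
- Hiding nearly orthogonal directions is standard in oracle lower bounds (Nemirovski and Yudin, 1983).

## 4 Conclusion

For realizable games with Lipschitz quasiconvex–quasiconcave samples, repeated work on individual samples is unavoidable, and the dimension-free query complexity is $\tilde\Theta(\varepsilon^{-3})$. Relaxing concavity for one player already causes the increase from $\varepsilon^{-2}$.

We have not determined the logarithmic factors or the rates for smooth games. We also do not know whether the hard cap of Theorem 3 can be achieved with unknown sample values, or with only $\tilde O(\varepsilon^{-2})$ samples.

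# Appendix

## A Proofs of Lemmas 5 and 6

We use Grünbaum's inequality for log-concave densities: a closed halfspace containing the mean has probability at least $1/e$ (Lovász and Vempala, 2007).

*Proof of Lemma 5.* **Step 1: the learner.** Choose an integer $m=O(H\log(2H))$ with $m/5-1>2H\ln(2m)$. Put
$$\sigma=\frac r{\sqrt{2\ln(2m)}},\qquad \Gamma=\sigma^2I+\sigma\sqrt\alpha\,X,\qquad \nu=\mathcal N(0,\Gamma).$$
For $i=1,\dots,m$, let $x_i$ be the mean of $\nu$ conditioned on
$$S_{i-1}=\{x:\langle n_l,x-x_l\rangle\ge0\text{ for all }l<i\}.$$
If $\operatorname{dist}(x_i,V)\le r$, play $v_i=\Pi_V(x_i)$ and receive $n_i$. Otherwise make no play, and let $n_i$ be the unit vector from $x_i$ towards $\Pi_V(x_i)$. Every $b$ as in claim 2 then belongs to
$$P=\{b:\langle n_i,b-x_i\rangle\ge r\text{ for all }i\le m\}.$$
Grünbaum's inequality gives $0<\nu(S_m)\le(1-1/e)^m$.

**Step 2: $P$ misses the ellipsoid.** Let $\Sigma=\alpha X+s^2I$. Suppose that some $b\in P$ has $b^\top\Sigma^{-1}b\le1$, and let $\nu'=\mathcal N(b,\sigma^2I)$. A union bound gives $\nu'(S_m)\ge1-me^{-r^2/(2\sigma^2)}=1/2$. By data processing,
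$$\mathrm{KL}(\nu'\|\nu)\ge\nu'(S_m)\ln\frac1{\nu(S_m)}-\ln2\ge m/5-1.$$
On the other hand,
$$\Sigma\preceq\Big(\frac{\sqrt\alpha}\sigma+\frac{s^2}{\sigma^2}\Big)\Gamma,\qquad \sigma^2\Gamma^{-1}\preceq I,\qquad \ln\det\frac\Gamma{\sigma^2}\le\frac{\sqrt\alpha}\sigma\operatorname{tr}X.$$
Hence
$$\mathrm{KL}(\nu'\|\nu)=\frac12\Big[b^\top\Gamma^{-1}b+\operatorname{tr}(\sigma^2\Gamma^{-1}-I)+\ln\det\frac\Gamma{\sigma^2}\Big]\le\frac{\sqrt\alpha}\sigma+\frac{s^2}{2\sigma^2}\le2H\ln(2m).$$
This contradicts the choice of $m$.

**Step 3: the witness.** If $P$ is empty, take $w=0$. Otherwise separate $P$ from the ellipsoid to obtain $w\ne0$ with $\inf_{b\in P}\langle w,b\rangle\ge\sqrt{w^\top\Sigma w}$. Scale $w$ so that the right side equals one. ∎

*Proof of Lemma 6.* If $c\ge c_z$, each cut of $S$ is made at a point where $M(y,v;z)\ge M(u^*,v;z)+r$. By Lemma 1, $u^*$ remains in $S$, which proves claim 1. Claim 2 follows from Lemma 5.

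Claim 3 is clear if $e\ne0$. Otherwise, every $\hat q$ given to the learner satisfies $\langle\hat q,b-v\rangle\ge2r$ by Lemma 1, so $\langle w,b\rangle\ge1$.

For claim 4, successive points $y,y'$ are at distance at least $r$. Since the sets $S$ are nested, the projection inequality gives $\|y'-u\|^2\ge\|y-u\|^2+r^2$. So $S$ is cut at most $1+\rho^2/r^2$ times. Lemma 5 bounds the remaining queries, with $\log(2H)=O(J)$. ∎

## B A Matrix Lemma

**Lemma 7.** Let $Q_1,\dots,Q_T\succeq0$ be adapted random matrices with $\operatorname{tr}Q_t\le1/2$. Put $A_t=\sum_{l<t}Q_l$, and define $X_t$ as in Algorithm 1. Let $\bar Q_t$ be the conditional mean of $Q_t$ given the past. Then
$$\lambda_{\max}(A_{T+1})\le\ln T+1+2\sum_t\operatorname{tr}(X_tQ_t),\tag{3}$$
$$\mathbb E\lambda_{\max}\Big(\sum_t\bar Q_t\Big)\le2\,\mathbb E\lambda_{\max}(A_{T+1})+2\ln(T+2).\tag{4}$$

*Proof.* We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices.

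Let $\Psi_t=T+\operatorname{tr}(e^{A_t}-I)$. Since $e^{Q_t}\preceq I+2Q_t$ and $e^{A_t}=\Psi_tX_t+I$,
$$\Psi_{t+1}\le\Psi_t+2\Psi_t\operatorname{tr}(X_tQ_t)+1\le\Psi_t\big(1+2\operatorname{tr}(X_tQ_t)+1/T\big).$$
Now (3) follows from $\Psi_1=T$ and $e^{\lambda_{\max}(A_{T+1})}\le\Psi_{T+1}$.

For (4), let $Y_t=\bar Q_t/2-Q_t$ and $Y=\sum_tY_t$. Conditionally on the past,
$$\mathbb EY_t=-\bar Q_t/2,\qquad \mathbb EY_t^2=\mathbb EQ_t^2-\tfrac34\bar Q_t^2\preceq\bar Q_t/2.$$
Since $\|Y_t\|\le1$, we have $e^{Y_t}\preceq I+Y_t+Y_t^2$. So the conditional mean of $e^{Y_t}$ is at most $I$. Iterating Golden–Thompson gives $\mathbb E\operatorname{tr}(e^Y-I)\le0$.

Let $f(x)=e^x-1-x\ge0$. Then $\mathbb E\operatorname{tr}f(Y)\le-\mathbb E\operatorname{tr}Y\le T/4$. Because $e^x\le2f(x)+2$, Jensen's inequality gives $\mathbb E\lambda_{\max}(Y)\le\ln(T+2)$. Finally, $\sum_t\bar Q_t=2A_{T+1}+2Y$. ∎

## C Upper Bounds with Known Sample Values

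In round $t$ of Algorithm 1, write $\Delta_t=\rho^2\|e\|^2$ and $Q_t=\rho^2ww^\top/2$. Bars denote conditional means given the past.

**Step 1: two cumulative bounds.** Lemma 6(1) gives $\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-\Delta_t$. Therefore
$$\sum_t\Delta_t\le4.\tag{5}$$
Lemma 6(2) gives $\operatorname{tr}Q_t\le1/2$ and $\operatorname{tr}(X_tQ_t)\le\rho\gamma/2$. By (2), $\mathbb E\rho\le J\gamma$. Since $T=\gamma^{-2}$, Lemma 7 yields
$$\mathbb E\lambda_{\max}\Big(\sum_t\bar Q_t\Big)=O(J).\tag{6}$$

**Step 2: a bound for all responses at once.** Suppose that $g(u,v,z)\in[0,2]$ has the following property. Whenever $g(u,v,z)>\rho_j$, the hypothesis of Lemma 6(3) holds for $b=v$ in the test at scale $\rho_j$.

Every $x\in[0,2]$ satisfies $x\le\gamma+\sum_j\rho_j\mathbf 1[x>\rho_j]$. Also $\rho_j\le2\pi_j\rho_j^2/\gamma$ by (2). Applying Lemma 6(3) for each $(j,z)$ and integrating gives, simultaneously for all $v\in V$,
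$$\mathbb E_z\,g(u_t,v,z)\le\gamma+\frac2\gamma\big(\bar\Delta_t+2v^\top\bar Q_tv\big).\tag{7}$$
Sum over $t$ and use $\|v\|\le1$, (5) and (6):
$$\mathbb E\sup_{v\in V}\frac1T\sum_t\mathbb E_z\,g(u_t,v,z)=O(J\gamma).\tag{8}$$

**Step 3: Theorem 2 with known values.** Take $r=\gamma$ and define
$$C(v,z)=\{a\in U:M(a,v;z)\le c_z+3\gamma\},\qquad g(u,v,z)=\operatorname{dist}(u,C(v,z)).$$
The set $C(v,z)$ is closed, convex and contains $u^*$. Thus $g$ is convex in $u$ and has the property required in Step 2. The Lipschitz condition gives $M(u,v;z)\le c_z+3\gamma+g(u,v,z)$. For $\hat u=T^{-1}\sum_tu_t$, Jensen's inequality and (8) give
$$\mathbb E\max_vM(\hat u,v)-\bar c=O(J\gamma).$$
By Lemma 6(4), the expected number of queries per round is
$$O\Big(J\sum_{j<J}2^{-j}\big(2^{j/2}/\gamma+4^j\big)\Big)=O(J/\gamma).$$
Choosing $\gamma=\Theta(\varepsilon/\log(1/\varepsilon))$ proves the claim.

**Step 4: Theorem 3.** Take $r=\rho$. Every test now uses $O(J/\gamma)$ queries. The function $g(u,v,z)=(M(u,v;z)-c_z)_+/4$ has the property required in Step 2, by the Lipschitz condition. From any starting point, (8) therefore gives
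$$\mathbb E\max_v\frac1T\sum_tM(u_t,v)-\bar c=O(J\gamma).\tag{9}$$

Run Algorithm 1 for $T$ consecutive epochs. Reset $A$ to zero between epochs, but keep the current $u$. Output the first iterate $\hat u$ of a uniformly random epoch.

The bound (5) holds for the whole run, so the total path length is at most $\sum_t\Delta_t/\gamma\le4/\gamma$. The chosen epoch has expected path length at most $4/(\gamma T)=4\gamma$. By (9) and the Lipschitz condition, $\mathbb E\max_vM(\hat u,v)-\bar c=O(J\gamma)$. The run uses $\gamma^{-4}$ samples, and the same choice of $\gamma$ completes the proof. ∎

## D Proof of Theorem 2 with Unknown Sample Values

Call an estimate of $c_z$ *accurate* if its error is at most $3\gamma$.

**Lemma 8.** Let $\delta\in[\gamma,1]$. Using $O(1/(\gamma\sqrt\delta))$ samples and $O(J^2/(\gamma^2\delta))$ queries, one can train an estimator of $c_z$ that makes $O(J^2/(\gamma\sqrt\delta))$ queries to $z$. It is inaccurate with probability $O(J^2\delta)$, over the training and a fresh $z$.

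*Proof.* **Step 1: one estimate.** Given matrices $X^u,X^v$ and a threshold $c$, run the learner of Lemma 5 on both $U$ and $V$. Use $\alpha=1/\delta$, $s^2=\gamma/\sqrt\delta$ and $r=\gamma$, so that $H=2/(\gamma\sqrt\delta)$. Query the pair of current plays. If the value is at least $c$, give $-\hat p$ to the $U$-learner. Otherwise give $\hat q$ to the $V$-learner. Continue until one of them stops, and let $w$ be its output.

If the $U$-learner stops, declare $c_z\ge c-2\gamma$. When this declaration is false, Lemmas 1 and 5 give $\langle w,u^*\rangle\ge1$. If the $V$-learner stops, declare $c_z\le c+2\gamma$. When this is false, $\langle w,v^*\rangle\ge1$.

Any queried value is within 2 of $c_z$. Starting from the resulting interval of length 4, perform $J$ bisection steps, each time keeping the half indicated by the declaration. If all declarations are true, $c_z$ is within $2\gamma$ of a final interval of length $2\gamma$. The midpoint is then accurate.

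**Step 2: training.** Apply Step 1 to $T'=\lceil1/(\gamma\sqrt\delta)\rceil$ fresh samples. For each player, use the update of Lemma 7 with horizon $T'$ and
$$Q=\frac{s^2}{2J}\sum ww^\top,$$
where the sum is over that player's outputs on the current sample. Then $\operatorname{tr}Q\le1/2$ and $\operatorname{tr}(XQ)\le s^2\delta/2$.

Each inaccurate round adds at least $s^2/(2J)$ to $u^{*\top}A^uu^*+v^{*\top}A^vv^*$. By (3), the fraction of inaccurate rounds is at most
$$\frac{4J}{s^2T'}\big(\ln T'+1+T's^2\delta\big)=O(J^2\delta).$$
Keep the matrices used in a uniformly random round. They are independent of that round's sample, so the same bound holds for a fresh sample. ∎

Train estimators $\hat c_l$ with $\delta=2^{-l}$ for $0\le l<J$. In total this takes $O(\gamma^{-3/2})$ samples and $O(J^2\gamma^{-3})$ queries.

**Step 1: the modified round.** Run Algorithm 1 with $r=\gamma$, but call Test with $c=\hat c_j(z)+6J\gamma$. For $j\le l<J$, define
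$$I_l=\mathbf 1\big[\,|\hat c_i(z)-\hat c_{i-1}(z)|\le6\gamma\text{ for all }j<i\le l\,\big].$$
Draw $\ell>j$ with $\Pr(\ell=l)=2^{j-l}$. Put $\xi=1-2^{\ell-j}(I_{\ell-1}-I_\ell)$ if $\ell<J$, and $\xi=1$ otherwise. The mean of $\xi$ over $\ell$ is $I_{J-1}$. Replace the update of $u$ by
$$u_{t+1}=\Pi_U(u_t+\xi\rho e).$$
Estimator $l$ is evaluated with probability $O(J2^{-l})$. A round therefore costs $O(J^3/\gamma)$ queries in expectation.

**Step 2: replacing (5).** Let $F$ be the event that $\hat c_{J-1}(z)$ is inaccurate, and put
$$W=\sum_{j<l<J}2^{l-j}(I_{l-1}-I_l).$$
Then $\mathbb E_\ell\,\xi^2\le1+W$ and $1-I_{J-1}\le W/2$.

If $I_{J-1}=1$ and $F$ does not occur, then $c\ge c_z$ and Lemma 6(1) applies. In every case $|\langle e,u^*-u_t\rangle|\le2$. Hence
$$-2\rho I_{J-1}\langle e,u^*-u_t\rangle\le-2\Delta_t+\rho^2W+6\rho\mathbf 1_F,$$
and so
$$\mathbb E_\ell\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-\Delta_t+2\rho^2W+6\rho\mathbf 1_F.$$

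The event $I_{l-1}\ne I_l$ forces $\hat c_{l-1}$ or $\hat c_l$ to be inaccurate. Lemma 8 gives $\mathbb E[W\mid j]=O(J^32^{-j})$ and $\Pr(F)=O(J^2\gamma)$. By (2), the last two terms have expectation $O(J^4\gamma^2)$. Summing over $t$ gives $\mathbb E\sum_t\Delta_t=O(J^4)$.

**Step 3: conclusion.** The bound (6) is unchanged. Define $C(v,z)$ at level $c_z+(6J+6)\gamma$, and again let $g$ be the distance to this set. The property required in Step 2 of Appendix C holds at scale $j$ whenever $\hat c_j(z)$ is accurate. So (7) acquires only the extra term
$$\sum_j\rho_j\Pr\nolimits_z(\hat c_j\text{ is inaccurate}).$$
This term does not depend on $v$ and has expectation $O(J^3\gamma)$.

The averaged iterate thus satisfies $\mathbb E\max_vM(\hat u,v)-\bar c=O(J^4\gamma)$. The algorithm uses $O(\gamma^{-2})$ samples and $O(J^3\gamma^{-3})$ expected queries. Take $\gamma=\Theta(\varepsilon/\log^4(1/\varepsilon))$. ∎

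## E Proof of Theorem 4

**Step 1: the game.** Let $\varepsilon$ be sufficiently small, and let $L$ be an integer with $1\le L\le\varepsilon^{-2/3}$. Set
$$R=8\Big\lfloor\frac{\sqrt L}{2^{11}\varepsilon}\Big\rfloor,\quad \beta=\frac{\sqrt L}{2R},\quad \mu=\frac R{16L},\quad N=\Big\lfloor\frac4{\beta^2}\Big\rfloor,\quad n=\Big\lceil\frac{32(L+\ln N)}{\beta^2}\Big\rceil.$$
Then $R\ge L$ and
$$128\varepsilon\le\beta\le256\varepsilon,\qquad \mu\ge\frac{2^{-13}}{\varepsilon\sqrt L}\ge2^{-13}L.\tag{10}$$
Let $U$ and $V$ be the unit balls of $(\mathbb R^n)^N$ and $\mathbb R^R$.

The instance consists of independent random objects:

- a uniform subset $B\subset[R]$ of size $L$;
- unit vectors $\theta_1,\dots,\theta_N$, where $\theta_i$ has independent uniform entries $\pm1/\sqrt n$ in block $i$ and zeros elsewhere.

A sample is $z=(i,Z)$. The index $i$ is uniform in $[N]$. Independently, $Z\subset[R]$ contains each coordinate independently with probability $1/(2L)$.

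Write $\bar v=R^{-1}\sum_jv_j$. For sets $S\subset[R]$ of size $R/8$ and coordinates $j$, define
$$f_S(v)=\frac1{\sqrt R}\Big(\sum_{j\notin S}v_j-\sum_{j\in S}v_j\Big),\qquad f_j(v)=\frac{\bar v}2-v_j.$$
These linear forms have norm at most one. Call $S$ *admissible* if $|S\cap B|\le L/4$. Admissible sets exist, since the average intersection has size $L/8$. Put
$$h_Z(v)=\min\Big\{\min_{S\text{ admissible}}f_S(v),\ \min_{j\in Z}f_j(v)\Big\},$$
$$M(u,v;z)=\frac\beta{64}\min\{h_Z(v),0\}+\frac12\Big(\min\{h_Z(v),\beta\}-\frac\beta2-\langle\theta_i,u\rangle\Big)_+.\tag{11}$$

This function is 1-Lipschitz in each variable and convex in $u$. It is a nondecreasing function of the concave function $h_Z$, so it is quasiconcave in $v$. With $u^*=(\beta/2)\sum_i\theta_i\in U$ and $v^*=0$, we have $M(u^*,v;z)\le0\le M(u,0;z)$. Both assumptions hold, with $c_z=0$.

The oracle returns $p=-\theta_i/2$ if the last bracket in (11) is positive, and $p=0$ otherwise. For $q$, it returns the gradient of the first form attaining the minimum in $h_Z$. Here the forms have a fixed order, in which the $f_j$ are listed by index. Both vectors are valid quasi-subgradients.

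**Step 2: a reference experiment.** Consider an algorithm that makes at most $Q\ge1$ queries. We may enforce its query limits on every sequence of answers.

Let $h^0_Z$ be defined like $h_Z$, but with all sets $S$ of size $R/8$. A query to $(i,Z)$ *opens* the index $i$ if $h^0_Z(v)>0$. The index stays open from that query on. The reference oracle answers as follows.

- If $i$ is open, it answers as above with $h_Z^0$ in place of $h_Z$.
- If $i$ is not open, it returns the value $\beta h_Z^0(v)/64$, the vector $p=0$, and the gradient of the first minimizing form in $h_Z^0$.

This experiment never uses $B$, and it uses $\theta_i$ only once $i$ is open.

**Step 3: opening is expensive.** Suppose that $h_Z^0(v)>0$. Averaging $f_S(v)>0$ over $S$ gives $\bar v>0$. At least $R/8$ coordinates satisfy $v_j\ge\bar v/2$. Otherwise the set $S$ of the $R/8$ largest coordinates would have $\sum_{j\notin S}v_j<R\bar v/2$, and hence $f_S(v)<0$. None of these coordinates belongs to $Z$, because $f_j(v)>0$ for all $j\in Z$.

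Generate $Z$ on demand. When a sample is first queried, give it a fresh tape of independent Bernoulli$(1/(2L))$ bits. At each query, scan the coordinates in decreasing order of $v_j$, breaking ties by index, and stop at the first member of $Z$. Whenever the scan meets a coordinate whose membership is undecided, use the next bit of the tape. This generates the correct distribution and determines the answer.

Each query reads at most one new bit equal to 1. By the time a query has $h^0_Z(v)>0$, at least $R/8$ bits have been read. So opening an index through a given sample requires at least $Y$ queries to that sample, where $Y$ counts the ones among its first $R/8$ bits. The variable $Y$ is binomial with mean $\mu$, and $\Pr(Y\le\mu/2)\le e^{-\mu/8}$.

**Step 4: coupling.** Let $S(v)$ be the first set minimizing $f_S(v)$ among all sets of size $R/8$. Consider three bad events in the reference experiment.

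1. Some query has $S(v)$ inadmissible. The experiment is independent of $B$. Hoeffding's inequality for sampling without replacement bounds the probability by $Qe^{-L/32}$.
2. Some query point or the output has $|\langle\theta_i,u\rangle|>\beta/4$ for an index $i$ that was not open when the point was chosen. Such a $\theta_i$ is still uniform given the history. The probability is at most $2(Q+1)Ne^{-n\beta^2/32}\le4Qe^{-L}$.
3. Some queried sample has $Y\le\mu/2$. The probability is at most $Qe^{-\mu/8}$.

Put $c_0=2^{-16}$. By (10), the total probability is at most $1/4$ provided that
$$Q\le e^{c_0L}/24.\tag{12}$$

Outside these events, the real and reference runs agree, by induction on the queries. Indeed, admissibility of $S(v)$ makes $h_Z$ and $h^0_Z$ agree at $v$, with the same first minimizing form. For an index that is not open, $h_Z(v)\le0$, so the last bracket in (11) is negative.

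Suppose in addition that
$$Q\le\mu N/4,\quad\text{or each sample is queried at most }\mu/2\text{ times}.\tag{13}$$
Then Step 3 shows that, outside the bad events, at most $N/2$ indices are opened.

**Step 5: the gap.** Let $b=\mathbf 1_B/\sqrt L\in V$. Every admissible $S$ has $f_S(b)\ge\frac12\sqrt{L/R}\ge\beta$, and $f_j(b)=\beta$ for $j\notin B$. A fresh set $Z$ misses $B$ with probability $(1-1/(2L))^L\ge1/2$, and then $h_Z(b)\ge\beta$.

Outside the bad events, at least half of the indices have $|\langle\theta_i,\hat u\rangle|\le\beta/4$. The last bracket in (11) is therefore at least $\beta/4$ at $(\hat u,b)$ with probability at least $1/4$ over $z$. The first term of (11) is at least $-\beta/64$. Thus
$$M(\hat u,b)\ge-\frac\beta{64}+\frac12\cdot\frac14\cdot\frac\beta4=\frac\beta{64}\ge2\varepsilon.$$
Also $\min_uM(u,\hat v)\le M(u^*,\hat v)\le0$. So (12) and (13) imply that $\mathrm{DG}(\hat u,\hat v)\ge2\varepsilon$ with probability at least $3/4$, over the instance and the run.

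**Step 6: parameters.** For (a), take $L=\lceil c_0^{-1}\ln(24\varepsilon^{-3})\rceil$ and $Q=\lfloor\mu N/4\rfloor$. For small $\varepsilon$ we have $L\le\varepsilon^{-2/3}$ and $1\le Q\le\varepsilon^{-3}$, so (12) and (13) hold.

Suppose that an algorithm makes at most $Q/8$ queries in expectation on every instance. Stopping it after $Q$ queries changes its output with probability at most $1/8$. Its gap is therefore at least $2\varepsilon$ with probability at least $5/8$. Since the gap is nonnegative, its expectation exceeds $\varepsilon$ on some instance. By (10), $Q=\Omega(\varepsilon^{-3}/\sqrt{\log(1/\varepsilon)})$, which proves (a).

For (b), take
$$L=\big\lfloor\min\{\varepsilon^{-2/3},(2^{14}k\varepsilon)^{-2}\}\big\rfloor.$$
If $L=0$, the claim follows from $kT\ge1$ for small enough $c$. Otherwise (10) gives $k\le\mu/2$, so (13) holds. An $\varepsilon$-accurate algorithm must then violate (12) with $Q=kT$. Hence $kT>e^{c_0L}/24$, which proves (b). ∎
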